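\documentclass[a4paper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\B}{\mathcal B}
\newcommand{\C}{\mathcal C}
\newcommand{\Pset}{\mathcal P}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\left\langle#1,#2\right\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Step}{\operatorname{Step}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{\bf How Many Projections Does Nonconvex Optimization Need\\ under a \L{}ojasiewicz Slope Condition?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
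Deng, Kalan, Neugut and Mahdavi showed that one projection is enough for
nonconvex stochastic optimization when the slope of the constraint violation
is bounded away from zero. We determine, up to constant factors, the accuracy
attainable with any given number of exact projections when this slope may
vanish. The constraint function $g$ is Lipschitz and $\rho$-weakly convex on
the unit ball, with slope at least $\sigma g^\theta$ at infeasible points. The
goal is to get near an $\epsilon$-stationary point. With the objective's
Lipschitz and curvature constants normalized to one, the answer depends on a
threshold $\epsilon_*$, which is $0$ for $\theta<1/2$ and
$(\rho^{1-\theta}/\sigma)^{1/(2\theta)}$ for $1/2\leq\theta<1$. For
$\epsilon\gtrsim\epsilon_*$, one terminal projection and
$\operatorname{poly}(1/\epsilon)$ first-order calls suffice. For
$\epsilon\lesssim\min\{1,\epsilon_*\}$, we prove two lower bounds for
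randomized algorithms in high dimension. A smooth objective requires
$\Omega(\epsilon^{-2})$ projections, the order used by projected gradient
descent, unless $g$ is queried exponentially often. A nonsmooth weakly convex
objective requires exponentially many subgradients even when the feasible set
is known and projections are free. Within a polynomial query budget, one
projection therefore gives nonsmooth objectives the same worst-case accuracy,
up to a constant factor, as unlimited projections.
\end{abstract}

\section{Introduction}
We study the problem
\begin{equation}
    \min_{x\in\B} f(x)\qquad\text{subject to}\qquad g(x)\leq0,
    \qquad \C:=\{x\in\B:g(x)\leq0\},
    \label{eq:problem}
\end{equation}
where $\B$ is the unit ball of $\R^d$. Both functions may be nonconvex and
nonsmooth, and $f$ is accessed through stochastic subgradients. A subgradient
of $g$ is usually cheap, whereas finding a nearest point in $\C$ is a global
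optimization problem. It is therefore natural to count projections separately.

\citet{deng} proved that one projection, made at the end, preserves the
$\widetilde O(\epsilon^{-4})$ rate of weakly convex stochastic optimization.
For nonconvex $g$, they require the slope of $g$ to exceed a constant at every
infeasible point. This excludes squared residuals of equations, zero-loss
constraints on a source task, and optimality constraints of a smooth
lower-level problem. In these examples $g$ is smooth and nonnegative, so its
slope is $O(\sqrt g)$. The standard relaxation is the \L{}ojasiewicz
condition, which asks for slope at least $\sigma g^\theta$. The case
$\theta=0$ is the condition of \citet{deng}, and $\theta=1/2$ is the
Polyak--\L{}ojasiewicz (PL) inequality. We ask:

\emph{When the slope of the constraint may vanish, how many projections does
it take to reach stationarity?}

The main difficulty is the lower bound. A projection is a global operation,
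so it can expose features of $\C$ that are hidden from gradients. Conversely,
a set that is hard to explore by projections may be easy to explore through
$g$. A hard instance has to resist both oracles together, while $g$ has no
infeasible stationary point and satisfies the slope condition everywhere.

\paragraph{Our results.}
Let $g$ be Lipschitz and $\rho$-weakly convex, and normalize the Lipschitz and
curvature constants of $f$ to one. Put $\epsilon_*=0$ if $\theta<1/2$ and
$\epsilon_*=(\rho^{1-\theta}/\sigma)^{1/(2\theta)}$ otherwise. The table gives
the worst-case number of projections needed to get near an
$\epsilon$-stationary point in high dimension, when the number of other oracle
calls is polynomial in $d$.
\begin{center}
\begin{tabular}{@{}lcc@{}}
\toprule
Objective & $\epsilon\gtrsim\epsilon_*$ & $\epsilon\lesssim\min\{1,\epsilon_*\}$\\
\midrule
Smooth & one suffices (Theorem~\ref{thm:smooth}) & $\Theta(\epsilon^{-2})$ (Theorem~\ref{thm:lb-smooth})\\
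Weakly convex & one suffices (Theorem~\ref{thm:nonsmooth}) & no number suffices (Theorem~\ref{thm:lb-nonsmooth})\\
\bottomrule
\end{tabular}
\end{center}
\begin{itemize}
\item \emph{Above the threshold.} A penalty method with one terminal
projection succeeds from any starting point, although its penalty need not be
exact. For smooth $f$ it uses $\widetilde O(\epsilon^{-4})$ stochastic
gradients and $\operatorname{poly}(1/\epsilon)$ constraint calls.
\item \emph{Below the threshold, smooth objectives.} Every randomized
algorithm needs $\Omega(\epsilon^{-2})$ projections or
$\exp(\Omega(\epsilon^2d))$ constraint calls. Thus first-order access to $g$
saves at most a constant factor over projected gradient descent. This holds
for a known quadratic objective. When $\theta=1/2$, it holds for a smooth PL
function $g$ whose condition number is an absolute constant.
\item \emph{Below the threshold, nonsmooth objectives.} Every randomized
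algorithm needs $\exp(\Omega(d))$ objective calls, even if it is given $g$ and
$\C$ explicitly and may query $f$ at infeasible points.
\end{itemize}
The threshold and the $\epsilon^{-2}$ projection count are tight up to
constants. We do not claim that our polynomial bounds on first-order calls are
optimal.

\section{Related Work}
\paragraph{Counting projections.}
One-projection methods for convex problems are due to \citet{mahdavi}, and
\citet{yang} developed them further under error bounds. We build on the
nonconvex method of \citet{deng} and use their stationarity measure. They give
an example on which their argument fails without the slope condition, but no
lower bound for other algorithms. The closest lower bound is that of
\citet{hamaguchi}: deterministic algorithms need $\Omega(\epsilon^{-2})$
projections onto a convex set that is accessible only through projections. We
use the same kind of concave quadratic objective. Their set has a regular
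convex defining function, so access to that function reduces the count to one.
Theorem~\ref{thm:lb-smooth} uses a nonconvex set, allows randomization, and
survives exponentially many constraint calls.

\paragraph{Degenerate constraints.}
Exact-penalty analyses use a slope bounded away from zero or a Slater-type
condition \citep{liuxu,mingyang}. \citet{lu} allow a \L{}ojasiewicz-type
condition on a squared residual and find nearly feasible points with
approximate multipliers. \citet{cao} study a relaxed notion of stationarity
for simple bilevel problems. These certificates do not involve the normal cone
of $\C$, so our lower bounds do not apply to them. The exponent $1/2$ also
plays a special role in the qualitative theory of lower-order penalties
\citep{yangmeng}.

\paragraph{Near-stationarity.}
Getting near an approximately stationary point is tractable for weakly convex
functions \citep{davis}, also over proximally smooth sets \citep{davissets}.
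For smooth objectives it is tractable over any closed set with a projection
oracle \citep{xu}. \citet{kornowski} showed that it is exponentially hard for
general Lipschitz functions under local oracles. We borrow two of their ideas:
a descent direction hidden in a narrow cone, and a one-dimensional kink that
cannot be located exactly. Our new ingredients are a coupling that lets each
projection expose only one cone, a defining function that hides the cones and
attains the threshold $\epsilon_*$, and a hard instance whose objective is
weakly convex.

\section{Main Results}
\noindent\textbf{Notations.}~Norms are Euclidean, $[u]_+=\max\{u,0\}$, and
$\Pset_D(x)$ is the set of points of $D$ nearest to $x$. We write $\partial$
for the limiting subdifferential and $N_D$ for the limiting normal cone
\citep{rw}. A function $h$ is $\rho$-weakly convex if
$h+\frac\rho2\norm\cdot^2$ is convex. A point $y\in\C$ is
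\emph{$\epsilon$-stationary} if its residual
$\dist(0,\partial f(y)+N_\C(y))$ is at most $\epsilon$. A
\emph{$(\delta,\epsilon)$-solution} is a point of $\C$ within distance
$\delta$ of an $\epsilon$-stationary point.

\begin{assumption}[Objective, constraint and slope]
\label{ass:main}
\leavevmode
\begin{itemize}
\item On an open convex neighborhood of $\B$, $f$ is $\ell$-weakly convex and
$G$-Lipschitz, with $\ell,G>0$. An \emph{objective call} at $x\in\B$ returns a
vector of norm at most $G$ whose conditional mean lies in $\partial f(x)$.
\item On that neighborhood, $g$ is $\rho$-weakly convex and $G_g$-Lipschitz. A
\emph{constraint call} returns $g(x)$ and an element of $\partial g(x)$.
\item For some $\sigma>0$ and $\theta\in[0,1)$,
\begin{equation}
    \dist(0,\partial g(x)+N_\B(x))\geq\sigma g(x)^\theta
    \qquad(x\in\B,\ g(x)>0).
    \label{eq:slope}
\end{equation}
\end{itemize}
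\end{assumption}

No constraint qualification is imposed at feasible points. The threshold is
\begin{equation}
    \epsilon_*:=0\quad(\theta<\tfrac12),\qquad\qquad
    \epsilon_*^2:=\frac{\ell G}{\sigma}
       \Bigl(\frac{\rho G}{\ell\sigma}\Bigr)^{(1-\theta)/\theta}
       \quad(\theta\geq\tfrac12).
    \label{eq:threshold}
\end{equation}
In the PL case, $\epsilon_*=G\sqrt\rho/\sigma$.

\subsection{One Projection Above the Threshold}
Let $\epsilon_0:=\epsilon/10$. For a tolerated violation $\gamma>0$, define
\begin{equation}
    \lambda:=\frac{3G}{\sigma\gamma^\theta},\qquad
    \beta:=2(\ell+\lambda\rho),\qquad
    r:=\frac{\gamma^{1-\theta}}{(1-\theta)\sigma},\qquad
    G_\lambda:=G+\lambda G_g.
    \label{eq:parameters}
\end{equation}
Appendix~\ref{app:schedule} chooses $\gamma$ so that
\begin{equation}
    \beta Gr\leq\epsilon_0^2.
    \label{eq:compatible}
\end{equation}
The subroutine $\Step(v,x)$ minimizes the strongly convex function
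\begin{equation}
    z\mapsto\ip vz+\lambda[g(z)]_++\frac\beta2\norm{z-x}^2
    \label{eq:step}
\end{equation}
over $\B$ to accuracy $\epsilon_0^2/(64\beta)$, using constraint calls only.
We call a step \emph{short} if its length is at most $\epsilon_0/(2\beta)$.

\begin{algorithm}[ht]
\caption{Inexact Penalty Method with One Projection}
\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Any $x\in\B$; parameters $B,N,\alpha,\pi$ from Appendix~\ref{app:upper-proofs}.
\STATE Repeat $x\gets\Step(0,x)$ until a short step has been taken.
\IF{$f$ is smooth}
\STATE Set $a\gets x$ and let $v$ be the mean of $B$ objective calls at $a$.
\WHILE{the step from $x$ to $x^+=\Step(v,x)$ is not short}
\STATE Set $x\gets x^+$. If $\ell\norm{x-a}>\epsilon_0/64$, set $a\gets x$ and recompute $v$.
\ENDWHILE
\ELSE
\STATE Starting at $x_0=x$, take $N$ steps
$x_{k+1}=\Pset_\B(x_k-\alpha(v_k+\lambda\xi_k))$, where $\xi_k\in\partial[g]_+(x_k)$.
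With probability $\pi$, $v_k$ is an objective call at $x_k$ divided by $\pi$; otherwise $v_k=0$.
\STATE Set $x\gets x_J$, with $J$ uniform in $\{0,\ldots,N-1\}$.
\ENDIF
\STATE \textbf{Return} $\hat x\in\Pset_\C(x)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[\textbf{Smooth objective, one projection}]
\label{thm:smooth}
Suppose Assumption~\ref{ass:main} holds, $\nabla f$ is $\ell$-Lipschitz, and
\begin{equation}
    \frac{35\,\epsilon_*}{\sqrt{1-\theta}}<\epsilon\leq\min\{\ell,G\}.
    \label{eq:range}
\end{equation}
With probability at least $2/3$, Algorithm~\ref{alg:main} returns an
$(\epsilon/\ell,\epsilon)$-solution. It uses one projection onto $\C$,
$\widetilde O(\ell G^3\epsilon^{-4})$ objective calls, and
$O(\beta G_\lambda(G_\lambda+\beta)^2\epsilon^{-4})$ constraint calls.
\end{theorem}

\begin{theorem}[\textbf{Nonsmooth objective, one projection}]
\label{thm:nonsmooth}
Suppose Assumption~\ref{ass:main} and \eqref{eq:range} hold. With probability
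at least $2/3$, Algorithm~\ref{alg:main} returns an
$(\epsilon/\ell,\epsilon)$-solution. It uses one projection onto $\C$ and
$O(\beta G_\lambda(G_\lambda+\beta)^2\epsilon^{-4})$ other calls, of which
$O(\beta G^3\epsilon^{-4})$ in expectation are objective calls.
\end{theorem}

\begin{remark}
\label{rem:orders}
For $\theta<1/2$ and fixed problem parameters, $\lambda$ and $\beta$ are
$O(\epsilon^{-2\theta/(1-2\theta)})$. There are then
$O(\epsilon^{-4/(1-2\theta)})$ constraint calls, and $\theta=0$ recovers the
order obtained by \citet{deng}. For $\theta\geq1/2$ we have $\beta\leq4\ell$
and $\lambda=O(\epsilon^{-2\theta/(1-\theta)})$, uniformly in $\rho$. In that
case both theorems keep the $\epsilon^{-4}$ order of objective calls.
\end{remark}

\subsection{Smooth Objectives Below the Threshold}
In both lower bounds we take $\ell=G=1$, and fix any $\theta\in[1/2,1)$ and
$\sigma,\rho>0$. Other fixed values of $\ell$ and $G$ change only the
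constants, since $f$ can be multiplied by $\min\{\ell,G\}$. Algorithms may be
randomized and adaptive, and may query or project any point of $\R^d$ at any
time. All hard instances satisfy Assumption~\ref{ass:main}, with
$0\in\operatorname{int}\C$, $\C\subset\operatorname{int}\B$, and $G_g$
depending only on $\theta$ and $\sigma$. Below, $c$ and $C_0$ are positive
absolute constants.

\begin{theorem}[\textbf{Projection lower bound}]
\label{thm:lb-smooth}
Let $0<\epsilon\leq c\min\{1,\epsilon_*\}$ and
$d\geq C_0\epsilon^{-4}\log(1/\epsilon)$. There is a quadratic $f$ with the
following property. Consider any algorithm that knows $f$ and makes at most
\[
    c\,\epsilon^{-2}\ \text{exact projections}\qquad\text{and}\qquad
    \exp(c\,\epsilon^2d)\ \text{constraint calls},
\]
where each constraint call returns the value and the entire subdifferential.
For some $g$, with probability at least $9/10$, its output is farther than $c$
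from every $\epsilon$-stationary point. If $\theta=1/2$, then $g$ can be taken
to have a $C_0\sigma^2$-Lipschitz gradient.
\end{theorem}

\begin{remark}
Minibatch projected gradient descent finds an $\epsilon$-stationary point on
any closed set with $O(\epsilon^{-2})$ projections and no constraint calls
\citep{xu}; Appendix~\ref{app:upper-proofs} recalls the argument. The
projection count in Theorem~\ref{thm:lb-smooth} is therefore optimal.
\end{remark}

\subsection{Nonsmooth Objectives Below the Threshold}
\begin{theorem}[\textbf{Lower bound with unlimited projections}]
\label{thm:lb-nonsmooth}
Let $0<\epsilon\leq c\min\{1,\epsilon_*\}$ and $d\geq64$. There is a fixed $g$
with the following property. Consider any algorithm that knows $g$ and makes
at most $e^{d/16}$ objective calls, each returning the exact value and the
minimum-norm subgradient. For some weakly convex $f$, with probability at
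least $9/10$, its output is farther than $c$ from every $\epsilon$-stationary
point. If $\theta=1/2$, then $g$ can be taken to have a
$C_0\sigma^2$-Lipschitz gradient.
\end{theorem}

To combine the results, let $A(P)$ be the best accuracy attainable with $P$
projections. Precisely, it is the infimum of all $\epsilon$ for which some
algorithm finds an $(\epsilon,\epsilon)$-solution with probability at least
$2/3$, on every instance in every dimension, using at most $P$ projections and
$\operatorname{poly}(d)$ other calls. The polynomial may depend on $\epsilon$
and on the constants in Assumption~\ref{ass:main}.

\begin{corollary}
\label{cor:price}
Let $\ell=G=1$. For all $\theta\in[0,1)$, $\sigma,\rho>0$ and $P\geq1$,
\[
    A(P)=\begin{cases}
       \Theta(\min\{\epsilon_*,P^{-1/2}\})&\text{for smooth objectives},\\
       \Theta(\min\{\epsilon_*,1\})&\text{for weakly convex objectives},
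    \end{cases}
\]
with constants that depend only on $\theta$.
\end{corollary}

\section{Proof Overview}
\noindent\textbf{The Threshold: Compare Rounding Loss with Curvature.}~A
nearly stationary point of $f+\lambda[g]_+$ has violation at most $\gamma$, so
it lies within $r$ of $\C$. Moving it into $\C$ costs at most $Gr$ in
objective value. For a function with negative curvature of order $\beta$, a
value error $Gr$ gives a stationarity error of order $\sqrt{\beta Gr}$. Now
\begin{equation}
    \beta Gr=\frac2{1-\theta}\Bigl(\frac{\ell G}{\sigma}\gamma^{1-\theta}
       +\frac{3\rho G^2}{\sigma^2}\gamma^{1-2\theta}\Bigr).
    \label{eq:balance}
\end{equation}
The infimum over $\gamma$ has order $\epsilon_*^2$. The lower bounds show that
other algorithms meet the same obstacle.

\medskip
\noindent\textbf{Smooth Objectives: Reveal One Direction per Projection.}~The
lower boundary of the hard set is a paraboloid plus a small perturbation. The
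objective cancels the paraboloid and so sees only the perturbation. This
perturbation has $T\asymp\epsilon^{-2}$ blocks, each with a descent channel in
a random direction $u_i$. Stationarity requires reaching the end of every
channel. Each channel has a barrier at its entrance, and we subtract only the
largest of the current barrier heights. Some channel is then always open, but
a nearest point can enter at most one new channel. We define $g$ by smoothing
the perturbation at a scale comparable to the violation. At generic points,
this leaves no first-order trace of the unknown directions.

\medskip
\noindent\textbf{Nonsmooth Objectives: Split the Hard Function.}~Let $H_u$ be
the support function of a ball of radius $4$ with a cap removed in a hidden
direction $u$. The function $H_u(y)-3\norm y$ equals $\norm y$ outside a
narrow cone and decreases along $u$. We put the convex term in the objective
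and the concave term in the feasible set. The set does not depend on $u$, so
projections carry no information about it.

\section{Conclusion}
Under a \L{}ojasiewicz slope condition, the worst-case value of projections in
high dimension is governed by the threshold $\epsilon_*$. Above it, they can
be deferred to the last step. Below it, smooth problems need the full
$\epsilon^{-2}$ projections, and nonsmooth problems are intractable. The
optimal number of constraint calls above the threshold remains open, as does
the optimal number of nonsmooth objective calls for $0<\theta<1/2$.

\appendix
\section{Proofs for the One-Projection Method}
Assumption~\ref{ass:main} holds throughout this section.

\subsection{From a Penalty Residual to Stationarity}
The first lemma is the usual passage from a slope bound to an error bound.

\begin{lemma}[Error bound]
\label{lem:eb}
The set $\C$ is nonempty, and
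$\dist(x,\C)\leq[g(x)]_+^{1-\theta}/((1-\theta)\sigma)$ for all $x\in\B$.
\end{lemma}
\begin{proof}
Let $0<\kappa<(1-\theta)\sigma$, and let $z$ minimize
$[g]_+^{1-\theta}+\kappa\norm{\cdot-x}$ over $\B$. If $g(z)>0$, then
\[
    0\in(1-\theta)g(z)^{-\theta}\partial g(z)+\kappa\B+N_\B(z),
\]
contrary to \eqref{eq:slope}. So $z\in\C$, and comparison with $x$ gives
$\kappa\norm{z-x}\leq[g(x)]_+^{1-\theta}$. Let
$\kappa\uparrow(1-\theta)\sigma$.
\end{proof}

\begin{lemma}[An inexact penalty suffices]
\label{lem:transfer}
Let $\tilde f$ be $\ell$-weakly convex and $G$-Lipschitz near $\B$. Let
$x\in\B$, and let $y$ minimize
$\tilde f+\lambda[g]_++\frac\beta2\norm{\cdot-x}^2$ over $\B$. Suppose
\eqref{eq:compatible} holds and $\beta\norm{x-y}\leq\epsilon_0\leq G$. Then
$g(y)\leq\gamma$, and some $\bar y\in\C$ satisfies
\[
    \dist(0,\partial\tilde f(\bar y)+N_\C(\bar y))
    \leq2\beta\norm{x-\bar y}\leq7\epsilon_0.
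\]
Moreover, $\norm{\hat x-\bar y}\leq7\epsilon_0/\beta$ for every
$\hat x\in\Pset_\C(x)$.
\end{lemma}
\begin{proof}
If $g(y)>0$, optimality gives
$\beta(x-y)\in\partial\tilde f(y)+\lambda\partial g(y)+N_\B(y)$. By
\eqref{eq:slope}, $\lambda\sigma g(y)^\theta\leq2G<\lambda\sigma\gamma^\theta$.
Hence $g(y)\leq\gamma$ in all cases. Lemma~\ref{lem:eb} gives $y'\in\C$ with
$\norm{y'-y}\leq r$. Since $\beta r\leq\epsilon_0^2/G\leq\epsilon_0$, we have
$\beta\norm{y'-x}\leq2\epsilon_0$.

Let $\bar y$ minimize $\tilde f+\beta\norm{\cdot-x}^2$ over the compact set
$\C$. The definitions of $y$ and $\bar y$ give, respectively,
\[
    \tilde f(\bar y)+\frac\beta2\norm{\bar y-x}^2\geq\tilde f(y),\qquad
    \tilde f(\bar y)+\beta\norm{\bar y-x}^2
       \leq\tilde f(y)+Gr+\beta\norm{y'-x}^2.
\]
Subtracting yields
$\beta^2\norm{\bar y-x}^2\leq2\beta Gr+8\epsilon_0^2\leq10\epsilon_0^2$.
Optimality of $\bar y$ gives
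$2\beta(x-\bar y)\in\partial\tilde f(\bar y)+N_\C(\bar y)$, and
$2\sqrt{10}<7$. Finally, $\norm{\hat x-x}\leq\norm{\bar y-x}$, so
$\norm{\hat x-\bar y}\leq2\norm{x-\bar y}$.
\end{proof}

\subsection{Parameters, Descent and the Initial Phase}
\label{app:schedule}
If $\theta<1/2$, the right side of \eqref{eq:balance} increases from $0$ to
$\infty$ with $\gamma$. Choose $\gamma$ to give equality in
\eqref{eq:compatible}. For fixed problem parameters,
$\gamma=\Omega(\epsilon^{2/(1-2\theta)})$.

If $\theta\geq1/2$, choose $\gamma$ so that $4\ell Gr=\epsilon_0^2$. By
\eqref{eq:range}, $(1-\theta)\epsilon_0^2\geq12\epsilon_*^2$. Using
$(1-\theta)/\theta\leq1$, we get
\[
    \gamma^{1-\theta}=\frac{(1-\theta)\sigma\epsilon_0^2}{4\ell G}
    \geq3\Bigl(\frac{\rho G}{\ell\sigma}\Bigr)^{(1-\theta)/\theta}
    \geq\Bigl(\frac{3\rho G}{\ell\sigma}\Bigr)^{(1-\theta)/\theta}.
\]
Thus $\lambda\rho\leq\ell$ and $\beta\leq4\ell$, so \eqref{eq:compatible}
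holds. These choices give the orders in Remark~\ref{rem:orders}.

For a $\mu$-strongly convex function with subgradients bounded by $M$, $K$
projected subgradient steps with weighted averaging leave a gap of at most
$2M^2/(\mu(K+1))$ \citep{lacoste}. For \eqref{eq:step} with $\norm v\leq G$,
we may take $\mu=\beta/2$ and $M=G_\lambda+2\beta$. So $\Step$ needs
$O((G_\lambda+\beta)^2/\epsilon^2)$ constraint calls. Its steps project only
onto $\B$.

\begin{lemma}[One step]
\label{lem:step}
Let $\tilde f$ have an $\ell$-Lipschitz gradient, and let $\norm v\leq G$ and
$\|v-\nabla\tilde f(x)\|\leq\epsilon_0/32$. Put $x^+=\Step(v,x)$ and
$s=\norm{x^+-x}$, and let $y$ be the exact minimizer of \eqref{eq:step}. If
the step is short, then $\beta\norm{x-y}\leq\epsilon_0$. Otherwise it
decreases $\tilde f+\lambda[g]_+$ by at least
$\epsilon_0s/16\geq\epsilon_0^2/(32\beta)$.
\end{lemma}
\begin{proof}
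Strong convexity gives $\frac\beta4\norm{x^+-y}^2\leq\epsilon_0^2/(64\beta)$,
so $\beta\norm{x^+-y}\leq\epsilon_0/4$. This proves the first claim. For the
second, compare $x^+$ with $x$ in \eqref{eq:step} and use smoothness. The
change in $\tilde f+\lambda[g]_+$ is at most
\[
    -\frac{\beta-\ell}2s^2+\frac{\epsilon_0s}{32}+\frac{\epsilon_0^2}{64\beta}
    \leq-\frac{\epsilon_0s}8+\frac{\epsilon_0s}{32}+\frac{\epsilon_0s}{32},
\]
because $\beta\geq2\ell$ and $\beta s>\epsilon_0/2$.
\end{proof}

Apply this with $\tilde f=0$ to line~1 of Algorithm~\ref{alg:main}. Since
$[g]_+\leq2G_g$ on $\B$, that line takes $O(\beta G_\lambda/\epsilon^2)$
steps. At its last step, Lemma~\ref{lem:transfer} gives $g(y)\leq\gamma$.
Hence
\[
    \lambda[g(x^+)]_+\leq\lambda\gamma+\frac{\epsilon_0^2}{\beta}
    \leq3Gr+\frac{\epsilon_0^2}\beta\leq\frac{4\epsilon_0^2}\beta\leq G.
\]
Writing $\Psi:=f+\lambda[g]_+$, the point $x$ produced by line~1 therefore
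satisfies
\begin{equation}
    \Psi(x)-\min_\B\Psi\leq3G.
    \label{eq:gap}
\end{equation}

\subsection{Proofs of the Upper Bounds and the Corollary}
\label{app:upper-proofs}
\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
The algorithm reuses one gradient over many constraint steps, in the spirit of
gradient sliding \citep{lan}. Put
\[
    \epsilon_1=\frac{\epsilon_0}{64},\qquad
    n=\Bigl\lceil\frac{3072\,\ell G}{\epsilon_0^2}\Bigr\rceil,\qquad
    B=\Bigl\lceil\frac{8G^2\log(6n)}{\epsilon_1^2}\Bigr\rceil.
\]
Cut off the loop if it asks for more than $n$ batches or takes more than
$96\beta G/\epsilon_0^2$ steps that are not short. This gives the stated call
counts.

The mean of $B$ martingale differences of norm at most $2G$ exceeds
$\epsilon_1$ in norm with probability at most
$2\exp(-B\epsilon_1^2/(8G^2))$ \citep{pinelis}. So with probability at least
$2/3$, every batch has error at most $\epsilon_1$. On this event,
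$\norm{v-\nabla f(x)}\leq\epsilon_0/32$ at every step. By Lemma~\ref{lem:step}
and \eqref{eq:gap}, at most $96\beta G/\epsilon_0^2$ steps are not short, and
their total length is at most $48G/\epsilon_0$. A request for batch $n+1$
would require total length greater than
$n\epsilon_1/\ell\geq48G/\epsilon_0$. Hence the loop ends with a short step.

Apply Lemma~\ref{lem:transfer} with $\tilde f=\ip v\cdot$. Its point $\bar y$
satisfies $\dist(0,v+N_\C(\bar y))\leq7\epsilon_0$ and
\[
    \norm{v-\nabla f(\bar y)}\leq\epsilon_0/32+\ell\norm{x-\bar y}\leq2\epsilon_0.
\]
So $\bar y$ is $\epsilon$-stationary, and
$\norm{\hat x-\bar y}\leq7\epsilon_0/\beta\leq\epsilon/\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nonsmooth}]
Take $\pi=G^2/G_\lambda^2$, $\alpha=\epsilon_0^2/(24\beta G_\lambda^2)$ and
$N=\lceil36G/(\alpha\epsilon_0^2)\rceil$. The expected number of objective
calls is $\pi N=O(\beta G^3\epsilon^{-4})$. The vector $v_k+\lambda\xi_k$ has
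conditional mean $h_k\in\partial\Psi(x_k)$ and second moment at most
$4G_\lambda^2$.

We use the argument of \citet{davis}. Let $M(x_k)$ and $y_k$ be the minimum
and the minimizer of $\Psi+\frac\beta2\norm{\cdot-x_k}^2$ over $\B$. Since
$\Psi$ is $\beta/2$-weakly convex, this problem is $\beta/2$-strongly convex,
and
\[
    \ip{h_k}{y_k-x_k}\leq\Psi(y_k)-\Psi(x_k)+\frac\beta4\norm{y_k-x_k}^2
    \leq-\frac\beta2\norm{y_k-x_k}^2.
\]
Use $y_k$ as a candidate in $M(x_{k+1})$. Nonexpansiveness of $\Pset_\B$ gives
\[
    \E M(x_{k+1})\leq\E M(x_k)-\frac{\alpha\beta^2}2\E\norm{y_k-x_k}^2
       +2\beta\alpha^2G_\lambda^2.
\]
Summing and using \eqref{eq:gap},
\[
    \beta^2\,\E\norm{y_J-x_J}^2\leq\frac{6G}{\alpha N}+4\beta\alpha G_\lambda^2
    \leq\frac{\epsilon_0^2}3.
\]
Markov's inequality and Lemma~\ref{lem:transfer} with $\tilde f=f$ finish the
proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:price}]
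The lower bounds are Theorems~\ref{thm:lb-smooth} and~\ref{thm:lb-nonsmooth},
and are trivial if $\epsilon_*=0$. Every feasible point is $1$-stationary, so
Theorems~\ref{thm:smooth} and~\ref{thm:nonsmooth} give
$A(P)=O(\min\{\epsilon_*,1\})$.

For smooth $f$, it remains to recall projected gradient descent. Given
$x\in\C$ and a batch mean with $\norm{v-\nabla f(x)}\leq\epsilon/16$, take
$x^+\in\Pset_\C(x-v/2)$ and put $s=\norm{x^+-x}$. Then
$-v-2(x^+-x)\in N_\C(x^+)$, so $x^+$ is $(3s+\epsilon/16)$-stationary. Stop if
$s\leq\epsilon/4$. Otherwise $\ip v{x^+-x}+s^2\leq0$ shows that $f$ decreases
by at least $s^2/2-\epsilon s/16\geq\epsilon^2/64$. Thus $O(\epsilon^{-2})$
projections suffice, and $A(P)=O(P^{-1/2})$.
\end{proof}

\section{A Template for Hard Instances}
\label{app:template}
Both lower bounds use the construction in this section. We work in the ball of
radius $R:=4100$ and rescale at the end. Put $p:=1/(1-\theta)\geq2$.

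\subsection{The Feasible Set and Its Stationary Points}
Let $0<\eta\leq1$, and let $W$ be a compact convex subset of the unit ball of
$\R^k$ with $0\in W$. Let $\psi:\R^{d-1}\to\R$ and $b:\R^{d-1}\to\R^k$
satisfy:
\begin{itemize}
\item[(T1)] $\psi(0)=0$, $b(0)=0$, $\psi$ is $13$-Lipschitz, and $b$ is
$6\eta$-Lipschitz.
\item[(T2)] $\phi^w:=\psi-\ip wb$ is $72$-weakly convex for every $w\in W$.
\end{itemize}
Put $\phi:=\min_{w\in W}\phi^w$. For $z=(x,t)\in\R^{d-1}\times\R$, define
\[
    F^w(z):=100\norm x^2+\phi^w(x)+|t-2000|-2001,\qquad
    F:=\min_{w\in W}F^w,\qquad \C:=\{F\leq0\}.
\]
Each $\phi^w$ is $19$-Lipschitz, $F^w-64\norm x^2$ is convex, and
$F^w(0)=-1$. So $\C$ is star-shaped about the interior point $0$. On $\C$ we
have $\norm x\leq5$ and $|t|\leq4002$, hence $\norm z<R$. The objective is
\begin{equation}
    f(z):=t-100\norm x^2+E(x),
    \label{eq:hard-f}
\end{equation}
where $E$ is convex and $6$-Lipschitz.

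\begin{lemma}[Test for nonstationarity]
\label{lem:test}
Let $z=(x,t)\in\C$. Suppose that for all $\xi\in\partial\phi(x)$ and
$\xi'\in\partial E(x)$:
\begin{itemize}
\item[(a)] if $\norm x<4$, then $\norm{\xi+\xi'}\geq\eta$;
\item[(b)] if $\norm x\geq4$, then some unit vector $e$ has
$\ip{\xi+\xi'}e\geq\eta/2$ and $\ip{200x+\xi}e\geq0$.
\end{itemize}
Then $\dist(0,\partial f(z)+N_\C(z))\geq\eta/2040$.
\end{lemma}
\begin{proof}
If $F(z)<0$, then $N_\C(z)=\{0\}$ and the $t$-component gives residual at
least $1$. Let $F(z)=0$. A Fr\'echet subgradient of $F$ at a point $z'$ is a
subgradient of each active convex function $F^w$. Its inner product with $z'$
is therefore at least $F(z')+1$. Taking limits, $0\notin\partial F(z)$. For a
locally Lipschitz function this implies $N_\C(z)\subset\R_+\partial F(z)$
\citep[Proposition~10.3]{rw}. So each element of $\partial f(z)+N_\C(z)$ has
the form
\[
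    \bigl(\xi+\xi'+(\mu-1)(200x+\xi),\ 1+\mu\nu\bigr),
    \qquad\mu\geq0,\quad\nu\in\partial|\cdot|(t-2000).
\]
Suppose its norm $\varrho$ is less than $1$. Then $\nu<0$ and
$\mu\geq1-\varrho$. Also $\norm{200x+\xi}\leq1019$.

If $\norm x<4$, then $F(x,2000)<0$, so $t\neq2000$ and $\nu=-1$. Hence
$|\mu-1|\leq\varrho$, and (a) gives $\eta\leq1020\varrho$. If $\norm x\geq4$,
take the inner product of the first component with $e$. This gives
$\varrho\geq\eta/2-1019\varrho$.
\end{proof}

\subsection{The Defining Function}
For $\tau>0$, define
\begin{equation}
    F_\tau:=\min_{w\in W}\Bigl\{F^w+\frac\tau2\norm w^2\Bigr\},\qquad
    g_\tau:=\tau^{p-1}(F_\tau-\tau),\qquad g:=\sup_{\tau>0}g_\tau.
    \label{eq:hard-g}
\end{equation}

\begin{lemma}[Curvature and slope]
\label{lem:g}
We have $([F]_+/2)^p\leq g\leq2^{p-1}[F]_+^p$, so $\{g\leq0\}=\C$. Where
$F>0$, the supremum in \eqref{eq:hard-g} is attained at some $\tau<2F$. The
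function $g$ is $36\eta^{2(p-1)}$-weakly convex, and
\begin{equation}
    \ip\xi z\geq\frac{\norm z}{2R}\,g(z)^\theta
    \qquad(z\in\R^d,\ \xi\in\partial g(z)).
    \label{eq:radial}
\end{equation}
\end{lemma}
\begin{proof}
We have $F\leq F_\tau\leq F+\tau/2$, and $g_\tau\to0$ as $\tau\to0$. Thus
$g\geq0$, and $g_\tau>0$ forces $\tau<2F$. This gives the upper bound and, by
continuity in $\tau$, attainment. Taking $\tau=F/2$ gives the lower bound.
Where $F>0$, a maximizing $\tau$ satisfies
\begin{equation}
    \tau^{p-1}\geq g/F\geq g^\theta/2.
    \label{eq:active-scale}
\end{equation}

\emph{Curvature.} The function
$\Sigma_\tau(b):=\max_{w\in W}\{\ip wb-\frac\tau2\norm w^2\}$ has a
$1/\tau$-Lipschitz gradient, equal to the maximizer \citep{nesterov}. Also
$F_\tau=F^0-\Sigma_\tau\circ b$. If $w$ is the maximizer at $z$, then for all
$z'=(x',t')$,
\[
    F_\tau(z')\geq F^w(z')+\frac\tau2\norm w^2-\frac{18\eta^2}\tau\norm{x'-x}^2,
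\]
with equality at $z'=z$. Since $F^w-64\norm x^2$ is convex, $F_\tau$ is
$[36\eta^2/\tau-128]_+$-weakly convex. So $g_\tau$ is convex for
$\tau\geq\eta^2$. For $\tau\leq\eta^2$, its weak convexity modulus is at most
$36\eta^2\tau^{p-2}\leq36\eta^{2(p-1)}$. This is where $p\geq2$ is needed. The
supremum has the same bound.

\emph{Slope.} If $z\in\C$, then $g$ vanishes on the segment $[0,z]$, which
gives $\ip\xi z\geq0$. Let $z\notin\C$. We claim that
$F^w(z)-F^w(0)\geq\norm z/R$ for every $w$. For $\norm z\leq R$ this follows
from $F^w(z)>0$. For $\norm z>R$ it follows from convexity and
$F^w(Rz/\norm z)>0$. Put $z_h=(1-h)z$ for small $h>0$. By convexity,
$F^w(z_h)\leq F^w(z)-h\norm z/R$ for every $w$, so the same holds for every
$F_\tau$. Choose $\tau$ maximizing at $z_h$ and apply
\eqref{eq:active-scale}:
\[
    g(z)\geq g_\tau(z)\geq g(z_h)+\frac{h\norm z}{2R}g(z_h)^\theta.
\]
Weak convexity gives $g(z)-g(z_h)\leq h\ip\xi z+O(h^2)$. Let $h\to0$.
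\end{proof}

For $\theta=1/2$ we also use the Moreau envelope
$\bar g(q):=\min_z\{g(z)+36\norm{z-q}^2\}$.

\begin{lemma}[A smooth PL version]
\label{lem:smooth-g}
Let $\theta=1/2$. The function $\bar g$ is nonnegative, vanishes exactly on
$\C$, is $72\eta^2$-weakly convex, and has a $72$-Lipschitz gradient.
Moreover, $\ip{\nabla\bar g(q)}q\geq0$ and
$\norm{\nabla\bar g(q)}\geq\sqrt{\bar g(q)}/(3R)$.
\end{lemma}
\begin{proof}
For a $\rho_0$-weakly convex function and $L\geq2\rho_0$, the envelope with
kernel $\frac L2\norm\cdot^2$ is $L$-smooth and $2\rho_0$-weakly convex. Use
this standard fact with $L=72$ and $\rho_0=36\eta^2$. The zero set is
unchanged because $g\geq0$. If $z$ is the minimizer at $q$, then
$\xi:=\nabla\bar g(q)=72(q-z)$ lies in $\partial g(z)$. By \eqref{eq:radial},
$\ip\xi q\geq\ip\xi z\geq0$, and
$\bar g(q)=g(z)+\norm\xi^2/144\leq(4R^2+1)\norm\xi^2$.
\end{proof}

\subsection{Rescaling to the Unit Ball}
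\label{app:rescale}
Replace $f(z)$ by $f(Rz)/(500R^2)$ and $g(z)$ by $(3\sigma)^pg(Rz)$, and treat
$\bar g$ like $g$. The new objective is $1$-Lipschitz and $1$-weakly convex on
$2\B$. It is $1$-smooth if $E=0$. The new feasible set lies in
$\operatorname{int}\B$.

Subgradients of the constraint at $z$ have nonnegative inner product with $z$,
so adding an element of $N_\B(z)$ cannot shorten them. Since $p(1-\theta)=1$,
Lemmas~\ref{lem:g} and~\ref{lem:smooth-g} give \eqref{eq:slope}. The weak
convexity modulus is at most $72R^2(3\sigma)^p\eta^{2(p-1)}$. For $\ell=G=1$,
\eqref{eq:threshold} reads $\rho=\sigma^p\epsilon_*^{2(p-1)}$. Hence the
modulus is at most $\rho$ whenever
\begin{equation}
    \eta\leq\epsilon_*/(30R).
    \label{eq:eta}
\end{equation}
Weak convexity and the bounds on $g$ in Lemma~\ref{lem:g} give a Lipschitz
constant on $2\B$ that depends only on $\theta$ and $\sigma$. The rescaled
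$\bar g$ has a $648R^2\sigma^2$-Lipschitz gradient.

Thus Assumption~\ref{ass:main} holds under \eqref{eq:eta}. Distances are
divided by $R$, and a point that satisfies the hypothesis of
Lemma~\ref{lem:test} has residual at least
\[
    c_1\eta,\qquad c_1:=1/(2040\cdot500R).
\]
The next two sections work in the coordinates before rescaling. They use the
following bound \citep[Lemma~2.2]{ball}: if $u$ is uniform on the unit sphere
of $\R^m$, $y\neq0$ is fixed and $0<a<1$, then
\begin{equation}
    \Pr\{\ip uy\geq a\norm y\}\leq e^{-ma^2/2}.
    \label{eq:cap}
\end{equation}
We also run algorithms on simulated answers. For this purpose we extend them
arbitrarily to all transcripts, keeping their budgets.

\section{Proof of Theorem~\ref{thm:lb-smooth}}
\subsection{The Instance}
Put $T=\lfloor c_1^2/(4\epsilon^2)\rfloor$ and $\eta=T^{-1/2}$. For small $c$
we have $T\geq2$ and $2\epsilon\leq c_1\eta\leq3\epsilon$, and \eqref{eq:eta}
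holds. Split $x=(y_1,\ldots,y_T)$ into blocks, each of dimension at least
$m:=\lfloor(d-1)/T\rfloor$. Given a unit vector $u_i$ in each block, let
\[
    \zeta_i:=4\ip{u_i}{y_i}-2\norm{y_i},\qquad
    \bar a_i:=\min\{\zeta_i/\eta,1\},\qquad a_i:=[\bar a_i]_+.
\]
The function $\zeta_i$, adapted from \citet{kornowski}, is concave and
$6$-Lipschitz. It is positive only within $60^\circ$ of $u_i$. Define
\[
    \psi:=\sum_{i=1}^T\bigl(\eta\norm{y_i}-\eta^2a_i^2\bigr),\qquad
    b_i:=\eta^2(\bar a_i-a_i^2),\qquad
    W:=\Bigl\{w\geq0:\sum_iw_i\leq1\Bigr\},\qquad E:=0.
\]
Thus $f$ is a fixed quadratic, and
\begin{equation}
    \phi=\sum_i\bigl(\eta\norm{y_i}-\eta^2a_i^2\bigr)-\eta^2\max_ia_i(1-a_i).
    \label{eq:phi}
\end{equation}

Each summand of $\psi$ is $13\eta$-Lipschitz in its block, and each $b_i$ is
$6\eta$-Lipschitz in its block. This gives (T1). The $i$th summand of $\phi^w$
is
\[
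    \eta\norm{y_i}-w_i\eta^2\bar a_i+(1-w_i)\max\{-[\zeta_i]_+^2,-\eta^2\}.
\]
Its first two terms are convex. If $\zeta_i'$ denotes the value at $y_i'$, then
\[
    -[\zeta_i']_+^2\geq-[\zeta_i]_+^2-2[\zeta_i]_+(\zeta_i'-\zeta_i)
       -36\norm{y_i'-y_i}^2.
\]
Since $-\zeta_i$ is convex, $-[\zeta_i]_+^2$ is $72$-weakly convex. This gives
(T2).

\begin{lemma}[Every channel must be completed]
\label{lem:channels}
If $z\in\C$ has residual less than $\eta/2040$, then $\zeta_i\geq\eta$ for all
$i$.
\end{lemma}
\begin{proof}
Suppose some $a_j<1$. We check the hypothesis of Lemma~\ref{lem:test}.

For (a), choose $j$ with $a_j<1$ that attains the maximum in \eqref{eq:phi}.
This is possible because blocks with $a_i=1$ contribute zero to that maximum.
Vary only $y_j$. Near the current point, $\phi$ is at most a constant plus
$\eta(\norm{y_j}-[\zeta_j]_+)$, with equality at the current point. If
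$\zeta_j<0$, this bound decreases at rate $\eta$ along $-y_j/\norm{y_j}$. If
$\zeta_j\geq0$, use
$\norm{y_j}-[\zeta_j]_+\leq3\norm{y_j}-4\ip{u_j}{y_j}$, again with equality at
the current point. The bound then decreases at rate at least $\eta$ along
$u_j$. So all Fr\'echet subgradients of $\phi$ have norm at least $\eta$. The
condition $\min_ja_j<1$ is open, so the same holds for limiting subgradients.

For (b), shorten a nonzero block $y_i$ by a small length $h$. By homogeneity
of $\zeta_i$, this changes $a_i$ by at most $h/\norm{y_i}$. As a function of
$a_i\in[0,1]$, \eqref{eq:phi} is the minimum of $-\eta^2a_i^2$ and
$-\eta^2a_i$, each shifted by a constant. It is therefore $2\eta^2$-Lipschitz.
Hence every Fr\'echet subgradient, and by continuity every limiting
subgradient, satisfies
\[
    \ip{\xi_i}{y_i/\norm{y_i}}\geq\eta-2\eta^2/\norm{y_i}.
\]
If $\norm x\geq4$, some block has $\norm{y_i}\geq4\eta$. Take $e$ equal to
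$y_i/\norm{y_i}$ in that block and zero elsewhere.
\end{proof}

\subsection{What the Oracles Reveal}
For $S\subset\{1,\ldots,T\}$, let $F_\tau^S$, $g^S$ and $\bar g^S$ be the
functions obtained by setting $\bar a_i\equiv0$ for $i\notin S$. This
truncated instance also satisfies (T1) and (T2), and it depends only on
$(u_i)_{i\in S}$. Call a point \emph{$S$-blind} if
$\ip{u_i}{y_i}\leq\norm{y_i}/4$ for all $i\notin S$. At such a point,
$\zeta_i\leq0$ for all $i\notin S$.

\begin{lemma}[Constraint calls reveal no new direction]
\label{lem:blind}
If $\zeta_i\leq0$ at $z$ for all $i\notin S$, then $g(z)=g^S(z)$ and
$\partial g(z)=\partial g^S(z)$. For $\theta=1/2$, the same holds for $\bar g$
and $\bar g^S$.
\end{lemma}
\begin{proof}
Zeroing coordinates maps $W$ into itself, and
$w_ib_i-\tau w_i^2/2\leq[b_i]_+^2/(2\tau)$ for $w_i\geq0$. Therefore,
everywhere,
\[
    0\leq F_\tau^S-F_\tau\leq\sum_{i\notin S}
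       \Bigl(\eta^2a_i^2+\frac{[b_i]_+^2}{2\tau}\Bigr)
    \leq\Bigl(1+\frac1\tau\Bigr)\sum_{i\notin S}[\zeta_i]_+^2.
\]
Near $z$, the maximizing $\tau$ for $g^S$ is bounded wherever $g^S>0$. So is
$\tau^{p-1}(1+1/\tau)$, because $p\geq2$. Also
$[\zeta_i']_+\leq6\norm{y_i'-y_i}$ for $i\notin S$. Thus
$0\leq g^S(z')-g(z')=O(\norm{z'-z}^2)$. The values and the Fr\'echet
subdifferentials agree at $z$. For weakly convex functions, the latter equal
the limiting subdifferentials.

Now let $z'$ be the unique minimizer defining $\bar g^S(z)$. The function
$g^S$ is invariant under orthogonal maps of each block $i\notin S$, so
$y_i'\in\R_+y_i$ for these blocks. The first part therefore applies at $z'$.
It shows that $z'$ also solves the strongly convex problem defining
$\bar g(z)$, with the same value. Both gradients equal $72(z-z')$.
\end{proof}

The minimum over $W$ is attained at a vertex. Hence
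$\C=\bigcup_{j=0}^T\C_j$, where $\C_j$ is the convex set $\{F^w\leq0\}$ for
$w$ the $j$th basis vector, or for $w=0$ if $j=0$. Let $\C_j^S$ be the
corresponding set in the truncated instance.

\begin{lemma}[A projection reveals at most one new direction]
\label{lem:projection}
Let $q$ be $S$-blind, and let $z\in\Pset_\C(q)\cap\C_j$. Put
$S'=(S\cup\{j\})\setminus\{0\}$. Then $z$ is the unique projection of $q$ onto
$\C_j^{S'}$.
\end{lemma}
\begin{proof}
Write $y_i$ and $q_i$ for the blocks of $z$ and $q$. Suppose $\zeta_i>0$ at
$z$ for some $i\notin S'$. The angle between $y_i$ and $u_i$ is below
$60^\circ$. If $q_i\neq0$, the angle between $q_i$ and $u_i$ is at least
$\arccos(1/4)>75^\circ$. Let $y_i'$ be the projection of $y_i$ onto
$\R_+q_i$. Since $\sin15^\circ>1/4$, in all cases
\[
    \norm{y_i-y_i'}\geq\frac14\norm{y_i},\qquad
    \norm{y_i'}^2\leq\frac{15}{16}\norm{y_i}^2,\qquad
    \norm{y_i'-q_i}<\norm{y_i-q_i}.
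\]
As $i\neq j$, block $i$ enters the inequality defining $\C_j$ through
$100\norm{y_i}^2+\eta\norm{y_i}-\eta^2a_i^2$. Here
$\eta^2a_i^2\leq4\norm{y_i}^2$. Replacing $y_i$ by $y_i'$ lowers this
expression by at least $(100/16-4)\norm{y_i}^2$. The new point is feasible and
closer to $q$, a contradiction.

So $a_i=0$ at $z$ for all $i\notin S'$, and $z\in\C_j^{S'}$. This set is
convex and contained in $\C_j\subset\C$, which proves the claim.
\end{proof}

\subsection{Simulation of an Arbitrary Algorithm}
Draw $u_1,\ldots,u_T$ independently and uniformly, and fix the algorithm's
random seed. For small $c$ and large $C_0$, its budgets of $P$ projections and
$N$ constraint calls satisfy
\[
    P\leq T/2,\qquad N\leq e^{m/64},\qquad m\geq320\,T\log(T+2).
\]

For each sequence $\mathbf j\in\{0,\ldots,T\}^P$, define a simulated run. Put
$S_k=\{j_1,\ldots,j_k\}\setminus\{0\}$. After $k$ projections, answer
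constraint calls using $g^{S_k}$, or $\bar g^{S_k}$ in the smooth version.
Answer the next projection by projecting onto $\C_{j_{k+1}}^{S_{k+1}}$. A
query or output made after $k$ projections in this run depends only on
$(u_i)_{i\in S_k}$. By \eqref{eq:cap} and a union bound, all these points are
$S_k$-blind, in all simulated runs at once, except with probability
\[
    (T+1)^P\,T\,(N+P+1)\,e^{-m/32}\leq(T+2)^{T/2+2}e^{-m/64}\leq\frac1{10}.
\]

Assume this event. In the true run, let $j_k$ index a set $\C_{j_k}$ that
contains the answer to the $k$th projection, and pad the sequence with zeros.
By induction on the calls, Lemmas~\ref{lem:blind} and~\ref{lem:projection}
show that the true run equals the simulated run for this $\mathbf j$. This
holds however the oracle breaks ties.

The output therefore has $\zeta_i\leq0$ in at least $T/2$ blocks. By
Lemma~\ref{lem:channels}, its squared distance to any point of residual less
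than $\eta/2040$ is at least $(T/2)(\eta/6)^2=1/72$. Since
$\epsilon<c_1\eta$, the rescaled output is farther than $1/(9R)$ from every
$\epsilon$-stationary point. Averaging over the seed shows that some fixed
$u_1,\ldots,u_T$ give this conclusion with probability at least $9/10$.
\qed

\section{Proof of Theorem~\ref{thm:lb-nonsmooth}}
\subsection{The Instance}
Put $\eta=\min\{1,\epsilon_*/(30R)\}$, so that $\epsilon<c_1\eta$ for small
$c$. Write $x=(y,s)\in\R^m\times\R$, with $m=d-2$. Let $\psi=0$, let
$b(x)=3\eta y$, and let $W$ be the unit ball. Then (T1) and (T2) hold, and
$\phi(x)=-3\eta\norm y$. This fixes $\C$, $g$ and $\bar g$.

The objective depends on a unit vector $u$, a location $s^*\in[0,1]$, and a
number $0<\kappa\leq1/18$. Let
\[
    D_u:=\{\xi:\norm\xi\leq4,\ \ip\xi u\leq2\},\qquad
    H_u(y):=\max_{\xi\in D_u}\ip\xi y.
\]
The function $H_u$ is convex and $4$-Lipschitz. It equals $4\norm y$ whenever
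$\ip uy\leq\norm y/2$.

Next we need a convex function whose minimizer cannot be found exactly. The
idea is from \citet{kornowski}; we use the following explicit version. Let
$s_k=4^{-k}\lfloor4^ks^*\rfloor$ and
\[
    \omega(s):=\sup_{k\geq0}\bigl\{(1+2^{-k})|s-s_k|-2\cdot4^{-k}\bigr\}.
\]
This function is convex and $2$-Lipschitz. Its terms are nonpositive at $s^*$
and converge locally uniformly to $|s-s^*|$. Hence $\omega(s^*)=0$ and
$\omega(s)\geq|s-s^*|$. The $k$th term is at least
$(1+2^{-k})|s-s^*|-4^{1-k}$, which for $s\neq s^*$ and large $k$ exceeds the
limit $|s-s^*|$. So near any $s\neq s^*$, the function $\omega$ is the maximum
of finitely many of its terms. All such finite maxima belong to one countable
family $\mathcal F$ that does not depend on $s^*$.

Define $f$ by \eqref{eq:hard-f} with the convex, $6$-Lipschitz function
\[
    E(y,s):=\eta\max\bigl\{H_u(y)+2\omega(s),\
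       H_u(y-\kappa u)+5\kappa+\omega(s)\bigr\}.
\]
The first entry is strictly larger when $\omega(s)>9\kappa$. The second is
strictly larger when $s=s^*$.

\begin{lemma}[Stationary points lie deep in the hidden cone]
\label{lem:cone}
If $z\in\C$ has residual less than $\eta/2040$, then $4\norm y-H_u(y)>1$.
\end{lemma}
\begin{proof}
Suppose $H_u(y)\geq4\norm y-1$. We check the hypothesis of
Lemma~\ref{lem:test}. Each $\xi\in\partial\phi(x)$ equals $(-3\eta\hat y,0)$,
where $\hat y=y/\norm y$ if $y\neq0$ and $\hat y$ is some unit vector if
$y=0$. Let $\xi'\in\partial E(x)$.

For (a), first let $s\neq s^*$. All subgradients of $\omega$ at $s$ have the
same sign and magnitude at least $1$. So the $s$-component of $\xi+\xi'$ has
magnitude at least $\eta$. Now let $s=s^*$. The $y$-component of $\xi+\xi'$ is
$\eta(\xi_0-3\hat y)$ for some $\xi_0\in\partial H_u(y-\kappa u)$. If
$\norm{\xi_0}=4$, its norm is at least $\eta$. If $\norm{\xi_0}<4$, then
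$y-\kappa u\in N_{D_u}(\xi_0)\subset\R_+u$. Hence $\hat y=u$ and
$\ip{\xi_0-3\hat y}u\leq-1$.

For (b), let $x^\circ=(0,s^*)$, $D=\norm{x-x^\circ}\geq3$, and
$e=(x-x^\circ)/D$. We have $E(x^\circ)=9\eta\kappa\leq\eta/2$. Convexity gives
\[
    \ip{\xi+\xi'}{x-x^\circ}\geq E(x)-E(x^\circ)-3\eta\norm y
    \geq\eta\bigl(\norm y+2|s-s^*|-\tfrac32\bigr)\geq\frac{\eta D}2.
\]
Also $\ip{200x+\xi}e\geq200(D-1)-3>0$.
\end{proof}

\subsection{Simulation of an Arbitrary Algorithm}
Draw $u$ and $s^*$ independently and uniformly. Simulate the algorithm on
\[
    f^\circ(z):=t-100\norm x^2+\eta\bigl(4\norm y+2\omega(s)\bigr),
\]
which depends on neither $u$ nor $\kappa$. Let $N\leq e^{d/16}$ bound its
number of calls.

Fix the seed. Consider all transcripts in which each answer comes from
$f^\circ$ with $\omega$ replaced by a member of $\mathcal F$, possibly a
different one for each call. There are countably many such transcripts. The
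$s$-coordinates of their queries form a countable set $V$ that does not depend
on $s^*$. If $s^*\notin V$, induction shows that every simulated query has its
$s$-coordinate in $V$. So almost surely $\omega(s)>0$ at all of the finitely
many queries. We can therefore fix $\kappa$, depending only on the algorithm,
such that with probability at least $19/20$ every query has
$\omega(s)>9\kappa$.

The simulated run is independent of $u$. By \eqref{eq:cap}, every query and
the output satisfy $y=0$ or $\ip uy<\norm y/2$, except with probability
\[
    (N+1)e^{-(d-2)/8}\leq2e^{1/4-d/16}\leq\frac1{20}.
\]

Assume both events. Near a query with $y\neq0$, we have $f=f^\circ$. At a
query with $y=0$, the values agree, and both subdifferentials are products
with the same factors in $s$ and $t$. Their factors in $y$ both contain zero,
so the minimum-norm subgradients agree as well. Hence the true run equals the
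simulated run.

At the output, the $8$-Lipschitz function $4\norm y-H_u(y)$ is zero. By
Lemma~\ref{lem:cone}, the output is farther than $1/8$ from every point of
residual less than $\eta/2040$. After rescaling, it is farther than $1/(8R)$
from every $\epsilon$-stationary point. This has probability at least $9/10$
on average over $(u,s^*)$, and hence for some fixed choice of them.
\qed

\end{document}
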